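\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bs}{\mathbf{B}}
\newcommand{\xs}{x^\star}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}
\newcommand{\NOU}{N_{\mathsf{OU}}}
\newcommand{\NJD}{N_{\mathsf{JD}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Worst-Case Equilibrium Tracking for Stochastic Contracting Dynamics:\\
Exact $\ell_2$ Bounds for Stationary Ornstein--Uhlenbeck\\ and Jacobi Inputs under Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the mean-square distance between the state of a contracting stochastic differential equation and the random equilibrium selected by its input. The drift contracts at rate $c$ in a weighted $\ell_2$-norm and is $\ell$-Lipschitz in the input. The state noise has intensity at most $\sigma_x$ and is driven independently of the input. When this noise is additive and the input has independent components, each a stationary, square-integrable, reversible and order-preserving Markov process, we prove that the first-order linear filter has the largest asymptotic error among all such systems. This covers stationary Ornstein--Uhlenbeck and Jacobi inputs. For an Ornstein--Uhlenbeck input of rate $\lambda$ and intensity $\sigma_\xi$, the exact worst case is $\sigma_x^2/(2c)+\ell^2\sigma_\xi^2/(2c^2(c+\lambda))$, and we give bounds on all even moments that the same filter attains. When a deterministic signal of bounded speed is added to the input, our mean-square bound is within a factor $6/5$ of the worst case, and within $11/5$ for bounded state- and input-dependent dispersion. The equilibrium map need not be differentiable. In particular, we remove the It\^o correction term from the asymptotic tracking bounds of Kawano, Betteti, Davydov and Bullo, and we lower what remains of those bounds.
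\end{abstract}

\section{Introduction}

A contracting system with a frozen input converges to a unique equilibrium. When the input moves, the equilibrium moves with it and the state lags behind. Equilibrium tracking theory estimates this lag, which for a continuous-time optimization algorithm is the distance to the current optimizer. If the contraction rate is $c$, the input Lipschitz constant is $\ell$, and the input has speed at most $v$, then the asymptotic lag is at most $\ell v/c^2$ \cite{DCGRB}.

Random inputs are harder to treat, because a diffusion has no finite speed. Kawano, Betteti, Davydov and Bullo \cite{KBDB} handle them by applying It\^o's formula to the equilibrium map. Their bounds therefore require two derivatives of that map and grow with its Hessian. Yet equilibrium maps of constrained or regularized optimization problems are typically only Lipschitz. We show that the Hessian term is unnecessary. For additive noise and a class of stationary inputs, we also determine the largest possible error.

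\textit{Literature review:}
Background on contraction theory is in \cite{LS,Bullo}. Pham, Tabareau and Slotine \cite{PTS} bound the mean-square distance between a noisy trajectory and a noise-free one. Sub-Gaussian bounds on that distance are proved in \cite{JLC} and extended to time-varying metrics in \cite{LMYC}. Discrete-time tracking of drifting minimizers and fixed points is analyzed in \cite{MBD,CDH,Kho}. Those estimates are expressed through the size of the increments of the target, and they diverge when the target is a diffusion sampled with vanishing step size. The closest results to ours are \cite[Theorems~10 and~12]{KBDB}, on tracking a stochastic equilibrium curve under Ornstein--Uhlenbeck (OU) and Jacobi diffusion (JD) inputs. We recall them in Remarks~\ref{rem:OU} and~\ref{rem:JD}.

Our method borrows two ideas from probability. The use of time reversal to eliminate the drift term in It\^o's formula goes back to Lyons and Zheng \cite{LZ}. Symmetrization over an exchangeable pair is due to Stein, and Chatterjee \cite{Cha} developed it into a method for moment and tail bounds. What we add is the observation that contraction, combined with a coupling of the reversed input, controls how the state depends on the \emph{present} value of the input, with exactly the constant of a linear system.

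\textit{Contributions:}
Sections~\ref{sec:NISS} and~\ref{sec:track} concern weighted $\ell_2$-norms and bounded dispersion, with the Brownian motion of the state independent of the input. Theorem~\ref{thm:NISS} is a noise- and input-to-state estimate relative to a stochastic equilibrium. It applies to stationary inputs with independent, reversible, order-preserving Markov components of finite variance, which we call admissible. It requires a condition on the dispersion that additive noise always satisfies.

Theorem~\ref{thm:main} is our main result. Under the same conditions, it shows that the linear filter is the exact worst case for asymptotic mean-square tracking. It also locates the worst case within a factor $6/5$ when a moving deterministic signal is added, and within $11/5$ for general dispersion. For OU and JD inputs we obtain asymptotic bounds below those of \cite{KBDB}, for every value of the free parameter there and even with the Hessian term there deleted. For an OU input around a constant value and additive noise, we also bound all even moments and the tail.

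Section~\ref{sec:norms} computes the exact worst case over all state norms, for stationary inputs and no state noise. It also shows that the linear filter ceases to be extremal if either the $\ell_2$ structure or admissibility is dropped.

\textit{Paper organization:}
Section~\ref{sec:prelim} fixes the setting and collects standard estimates. Sections~\ref{sec:NISS}--\ref{sec:norms} contain the results, and Section~\ref{sec:concl} concludes. The theorems of Section~\ref{sec:track} are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The Frobenius and operator norms are $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_{\mathsf{op}}$, and $\Ltwo{Z}=(\E|Z|^2)^{1/2}$. The substitution $x\mapsto P^{1/2}x$, $\Sigma\mapsto P^{1/2}\Sigma$ turns the weighted norm $(x^\top Px)^{1/2}$, $P\succ0$, into the Euclidean one, so we take $P=I$. For continuous $Y$, the inequality $\dot Y\le f$ means that $Y(t_2)-Y(t_1)\le\int_{t_1}^{t_2}f\,ds$ whenever $t_1\le t_2$.

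\subsection{Contracting Stochastic Differential Equations}
We study the It\^o equation
\begin{equation}\label{eq:SDE}
dx_t=F(x_t,u_t)\,dt+\Sigma(x_t,u_t)\,d\bs_t,\qquad x_t\in\real^n,\quad u_t\in\real^m .
\end{equation}
The maps $F$ and $\Sigma$ are measurable and globally Lipschitz in $x$, uniformly in $u$. That Lipschitz constant enters none of our bounds. Except in Section~\ref{sec:norms}, we always assume, with $c,\ell>0$ and for all arguments:
\begin{itemize}
\item[A1.] Contraction: $\langle F(x,u)-F(y,u),x-y\rangle\le-c|x-y|^2$.
\item[A2.] Lipschitz input dependence: $|F(x,u)-F(x,u')|\le\ell|u-u'|$.
\item[A3.] Bounded dispersion: $\|\Sigma(x,u)\|_{\mathsf F}\le\sigma_x$.
\end{itemize}
These are the basic assumptions of \cite{KBDB}. Coefficients given only for $u$ in a closed convex set are extended by projecting $u$ onto that set. The next condition is imposed only where stated.
\begin{itemize}
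\item[A4.] The dispersion does not depend on $u$, and
\[
\langle F(x,u)-F(y,u),x-y\rangle+\tfrac12\|\Sigma(x)-\Sigma(y)\|_{\mathsf F}^2\le-c|x-y|^2 .
\]
\end{itemize}
For additive noise, meaning constant $\Sigma$, A4 is the same as A1.

By A1 and A2, the map $F(\cdot,u)$ has a unique zero $\xs(u)$, and $\xs$ is $(\ell/c)$-Lipschitz \cite{DCGRB}. We write
\[
e_t=x_t-\xs(u_t),\qquad N_x=\frac{\sigma_x^2}{2c}.
\]
The \emph{linear filter} is the system with $n=m$ given by
\begin{equation}\label{eq:lin}
dx_t=(-cx_t+\ell u_t)\,dt+\frac{\sigma_x}{\sqrt m}\,d\bs_t .
\end{equation}
It satisfies A1--A4.

Initial states are square integrable, and inputs are measurable processes with $\int_0^t\E|u_s|^2ds<\infty$ for all $t$. The Brownian motion $\bs$ is independent of the collection of all initial states and input paths under consideration. We place this whole collection in the initial $\sigma$-field $\mathcal F_0$. Then \eqref{eq:SDE} has a unique strong solution, which is continuous in mean square. Moreover, future values of the input may be treated as constants in It\^o's formula.

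\subsection{Input-to-State Estimates}
The next two lemmas are standard in substance; compare \cite{PTS} and \cite[Theorem~7]{KBDB}.

\begin{lemma}[Comparison]\label{lem:comp}
Let $N\ge0$, let $b\ge0$ be integrable on $[T,t]$, and let $Y\ge0$ be continuous there with
\begin{equation}\label{eq:scalar}
\dot Y\le-2c(Y-N)+2b\sqrt Y .
\end{equation}
If $W>0$ is absolutely continuous and satisfies the reverse inequality, then
\begin{equation}\label{eq:comp}
Y(t)-W(t)\le\bigl(Y(T)-W(T)\bigr)\exp\Bigl(-\int_T^t\bigl(2c-b/\sqrt W\bigr)ds\Bigr).
\end{equation}
In particular, for $T=0$,
\begin{equation}\label{eq:explicit}
\sqrt{Y(t)}\le\bigl(\e^{-2ct}Y(0)+N(1-\e^{-2ct})\bigr)^{1/2}+\int_0^t\e^{-c(t-s)}b(s)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Concavity gives $\sqrt Y-\sqrt W\le(Y-W)/(2\sqrt W)$. Hence $Z=Y-W$ satisfies $\dot Z\le-(2c-b/\sqrt W)Z$, and an integrating factor gives \eqref{eq:comp}.

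Let $A$ and $J$ be the two terms on the right of \eqref{eq:explicit}, with $Y(0)$ replaced by $Y(0)+\varepsilon$. Then $\dot A=-cA+cN/A$ and $\dot J=-cJ+b$, so $W=(A+J)^2$ satisfies the reverse of \eqref{eq:scalar}. Apply \eqref{eq:comp} and let $\varepsilon\downarrow0$.
\end{proof}

\begin{lemma}[Basic estimates]\label{lem:basic}
Let $x_t$ solve \eqref{eq:SDE}.
\begin{enumerate}
\item If $\eta$ is $\mathcal F_0$-measurable and square integrable, then $Y(s)=\E|x_s-\xs(\eta)|^2$ satisfies \eqref{eq:scalar} with $N=N_x$ and $b(s)=\ell\Ltwo{u_s-\eta}$.
\item If $\dot y_t=F(y_t,u_t)$ and $y_0=x_0$, then $\E|x_t-y_t|^2\le N_x$.
\item Under A4, a second solution $\tilde x$ with input $\tilde u$ and the same $\bs$ satisfies
\[
\Ltwo{x_t-\tilde x_t}\le\e^{-ct}\Ltwo{x_0-\tilde x_0}+\ell\int_0^t\e^{-c(t-s)}\Ltwo{u_s-\tilde u_s}\,ds .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In each case, apply It\^o's formula to the squared distance. The stochastic integral has mean zero by A3. Bound the drift using
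\[
\langle F(x,u)-F(y,u'),x-y\rangle\le\langle F(x,u)-F(y,u),x-y\rangle+\ell|u-u'|\,|x-y|
\]
and the Cauchy--Schwarz inequality. With A1 and A3 this gives (i), and for (ii) it gives \eqref{eq:scalar} with $N=N_x$ and $b=0$. With A4 it gives, for (iii), inequality \eqref{eq:scalar} with $N=0$ and $b=\ell\Ltwo{u_s-\tilde u_s}$. Now use \eqref{eq:explicit}.
\end{proof}

We also use the deterministic estimate \cite[Corollary~3.17]{Bullo}. Suppose $F$ is strongly infinitesimally contracting with rate $c$ in an arbitrary norm $\|\cdot\|$, uniformly in $u$, and $\ell$-Lipschitz in $u$ for that norm, uniformly in $x$. Then noise-free solutions satisfy
\begin{equation}\label{eq:ISS}
\|x_t-\tilde x_t\|\le\e^{-ct}\|x_0-\tilde x_0\|+\ell\int_0^t\e^{-c(t-s)}|u_s-\tilde u_s|\,ds .
\end{equation}
The same estimate holds pathwise for two solutions with common additive noise, which cancels in their difference.

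\subsection{Admissible Inputs}

\begin{definition}[Admissible process]
A process $\xi=(\xi^1,\dots,\xi^m)$ is \emph{admissible} if its components are independent and each is a stationary, time-homogeneous Markov process on a Borel subset of $\real$, with c\`adl\`ag paths and finite variance, that is
\begin{enumerate}
\item \emph{reversible}: $(\xi^i_0,\xi^i_s)$ and $(\xi^i_s,\xi^i_0)$ have the same law for every $s\ge0$;
\item \emph{order preserving}: copies started at $z\le z'$ can be coupled to remain in that order at all times.
\end{enumerate}
\end{definition}

Every regular, positive recurrent scalar diffusion with finite stationary variance is admissible in its stationary regime. Indeed, it is symmetric with respect to its speed measure \cite{IM}, and two copies can be made to coalesce when they first meet.

For any stationary square-integrable process $\xi$, put
\begin{equation}\label{eq:N}
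\gamma(s)=\E|\xi_s-\xi_0|^2,\qquad N_\xi=\frac{\ell^2}{2c}\int_0^\infty\e^{-cs}\gamma(s)\,ds .
\end{equation}

\subsection{Ornstein--Uhlenbeck Process}
For $\lambda,\sigma_\xi>0$, consider
\begin{equation}\label{eq:OU}
d\xi_t=-\lambda\xi_t\,dt+\frac{\sigma_\xi}{\sqrt m}\,d\bs^\xi_t .
\end{equation}
The stationary solution is admissible and has $\gamma(s)=(\sigma_\xi^2/\lambda)(1-\e^{-\lambda s})$. Thus $N_\xi$ equals
\[
\NOU=\frac{\ell^2\sigma_\xi^2}{2c^2(c+\lambda)} .
\]

\subsection{Jacobi Diffusion Process}
For $\lambda,\sigma_u,a_i>0$ and continuous $\theta_i(t)\in(0,a_i)$, consider
\begin{equation}\label{eq:JD}
du^i_t=-\lambda\bigl(u^i_t-\theta_i(t)\bigr)dt+\sigma_u\sqrt{u^i_t(a_i-u^i_t)}\;d\bs^{u,i}_t,\qquad u^i_0\in[0,a_i],
\end{equation}
with independent Brownian motions $\bs^{u,i}$. The dispersion is $\frac12$-H\"older, so the Yamada--Watanabe theory applies \cite[Chapter~IX, \S3]{RY}. There is a unique strong solution, it stays in $[0,a_i]$, and ordered initial values give ordered solutions. The difference of two solutions with the same Brownian motion, even with different $\theta_i$, has zero local time at $0$.

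For constant $\theta$, take the Beta law on $[0,a_i]$ with parameters $2\lambda\theta_i/(\sigma_u^2a_i)$ and $2\lambda(a_i-\theta_i)/(\sigma_u^2a_i)$. The generator does not raise the degree of a polynomial and is symmetric on polynomials for this law. The law is therefore reversible, and the stationary solution is admissible. Its $i$th component has variance $\sigma_u^2\theta_i(a_i-\theta_i)/(2\lambda+\sigma_u^2)$ and autocorrelation $\e^{-\lambda s}$. Thus $N_\xi$ equals
\[
\NJD(\theta)=\frac{\ell^2\lambda\sigma_u^2}{c^2(c+\lambda)(2\lambda+\sigma_u^2)}\sum_{i=1}^m\theta_i(a_i-\theta_i).
\]
Both \eqref{eq:OU} and \eqref{eq:JD} are taken with $\lambda=c$ in \cite{KBDB}.

\section{Noise- and Input-to-State Stability about a Stochastic Equilibrium}\label{sec:NISS}

Lemma~\ref{lem:basic}(i) measures the distance to an equilibrium that stays fixed in time. We now let the equilibrium follow an admissible process. The only change is that $N_x$ becomes $N_x+N_\xi$.

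\begin{theorem}[Stability about a stochastic equilibrium]\label{thm:NISS}
Assume A1--A4. Let $u_t=\theta(t)+\xi_t$, where $\theta$ is deterministic and continuous, and $\xi$ is admissible and independent of $x_0$. Fix $\vartheta\in\real^m$ and put $V(t)=\E|x_t-\xs(\vartheta+\xi_t)|^2$. Then
\begin{equation}\label{eq:core}
\dot V\le-2c(V-N_x-N_\xi)+2\ell\,|\theta(t)-\vartheta|\sqrt V .
\end{equation}
Consequently, for every $t\ge0$,
\begin{equation}\label{eq:finite}
\sqrt{V(t)}\le\bigl(\e^{-2ct}V(0)+(N_x+N_\xi)(1-\e^{-2ct})\bigr)^{1/2}+\ell\int_0^t\e^{-c(t-s)}|\theta(s)-\vartheta|\,ds .
\end{equation}
\end{theorem}

\begin{proof}
Write $g(z)=\xs(\vartheta+z)$ and let $\pi$ be the law of $\xi_0$. Let $Q^i_s$ be the transition operator of $\xi^i$, acting on the $i$th variable. Let $p^i_s(z_i)$ be the mean at time $s$ of the $i$th component started at $z_i$. By order preservation, $p^i_s$ is nondecreasing where it is defined.

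\emph{Step 1: dependence of the state on the present input.}
Fix $t$. Let $\xi^{[z]}$ be a copy of the Markov process started at $z$, independent of $(x_0,\bs)$. By stationarity, $\int_0^t\E|\xi^{[z]}_s|^2ds<\infty$ on a product set of full $\pi$-measure, and we consider only such $z$. Let $X^{[z]}$ be the value at time $t$ of the solution from $x_0$ with input $s\mapsto\theta(s)+\xi^{[z]}_{t-s}$.

Given $\xi_t=z$, the reversed path $(\xi_{t-s})_{0\le s\le t}$ has, by reversibility, the law of $\xi^{[z]}$ as an element of $L^2(0,t)$. Therefore
\[
\E[x_t\mid\xi_t]=M(\xi_t),\qquad M(z):=\E X^{[z]},\qquad M\in L^2(\pi).
\]
Suppose $z$ and $z'$ differ only in coordinate $i$. Couple $\xi^{[z]}$ and $\xi^{[z']}$ so that their $i$th components are ordered and their other components coincide. Then $\E|\xi^{[z]}_s-\xi^{[z']}_s|=|p^i_s(z_i)-p^i_s(z_i')|$. Apply Lemma~\ref{lem:basic}(iii) conditionally on the two input paths, and then average. This gives
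\begin{equation}\label{eq:M}
|M(z)-M(z')|\le\ell\int_0^t\e^{-cs}\,|p^i_s(z_i)-p^i_s(z'_i)|\,ds .
\end{equation}

\emph{Step 2: moving the equilibrium with the state held fixed.}
We claim that, for every $h>0$,
\begin{equation}\label{eq:move}
\E|x_t-g(\xi_{t+h})|^2-V(t)\le2(\e^{ch}-1)N_\xi .
\end{equation}
Expand both squares. The terms $\E|g(\xi_{t+h})|^2$ and $\E|g(\xi_t)|^2$ cancel by stationarity. By the Markov property, the left side of \eqref{eq:move} equals
\[
2\int\langle M,\,g-Q^1_h\cdots Q^m_hg\rangle\,d\pi=\sum_{i=1}^m2\int\langle M,\,g_i-Q^i_hg_i\rangle\,d\pi,
\qquad g_i:=Q^1_h\cdots Q^{i-1}_hg .
\]
The function $g_i$ averages $g$ over other coordinates, so it is $(\ell/c)$-Lipschitz in coordinate $i$.

Let $\zeta=\xi_0$, and obtain $\zeta'$ from $\zeta$ by replacing its $i$th coordinate with $\xi^i_h$. The pair $(\zeta,\zeta')$ is exchangeable. Using \eqref{eq:M} and the monotonicity of $p^i_s$, we find
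\begin{align*}
2\int\langle M,g_i-Q^i_hg_i\rangle\,d\pi
&=\E\langle M(\zeta)-M(\zeta'),\,g_i(\zeta)-g_i(\zeta')\rangle\\
&\le\frac{\ell^2}{c}\int_0^t\e^{-cs}\,\E\bigl[(p^i_s(\xi^i_0)-p^i_s(\xi^i_h))(\xi^i_0-\xi^i_h)\bigr]ds .
\end{align*}
The last expectation is nonnegative for every $s\ge0$. By exchangeability and the Markov property, it equals $2\E[\xi^i_0\xi^i_s]-2\E[\xi^i_0\xi^i_{s+h}]$. Its sum over $i$ is therefore $\gamma(s+h)-\gamma(s)$. In particular, $\gamma$ is nondecreasing, and the integral may be extended to $[0,\infty)$. Claim \eqref{eq:move} now follows from
\[
\int_0^\infty\e^{-cs}\bigl(\gamma(s+h)-\gamma(s)\bigr)ds\le(\e^{ch}-1)\int_0^\infty\e^{-cs}\gamma(s)\,ds .
\]

\emph{Step 3: moving the state with the equilibrium held fixed.}
Divide $[t_1,t_2]$ into intervals of equal length $h$. Let $s^+$ be the right endpoint of the interval containing $s$, and put $V_h(s)=\E|x_s-g(\xi_{s^+})|^2$. On each interval, add \eqref{eq:move} to Lemma~\ref{lem:basic}(i) with $\eta=\vartheta+\xi_{s^+}$. Summing over the intervals gives
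\begin{align*}
V(t_2)-V(t_1)\le{}&2N_\xi(t_2-t_1)\frac{\e^{ch}-1}{h}\\
&+\int_{t_1}^{t_2}\Bigl(-2c(V_h-N_x)+2\ell\bigl(|\theta(s)-\vartheta|+\sqrt{\gamma(h)}\bigr)\sqrt{V_h}\Bigr)ds .
\end{align*}
We have $|\sqrt{V_h}-\sqrt V|\le(\ell/c)\sqrt{\gamma(h)}$. Also $\gamma(h)\to0$ as $h\to0$, because the paths are right continuous and stationarity makes the variables $|\xi_h|^2$ uniformly integrable. This also shows that $V$ is continuous. Letting $h\to0$ proves \eqref{eq:core}, and \eqref{eq:explicit} gives \eqref{eq:finite}.
\end{proof}

\begin{remark}[Comparisons]
Taking $\vartheta=\theta(t)$ in \eqref{eq:finite} gives a finite-time bound on the tracking error $\Ltwo{e_t}$. In \cite{KBDB}, the generator of the input is applied to $\xs$, and the result is estimated in norm. This is the source of the Hessian term there. Step~2 instead integrates by parts, placing one difference on the equilibrium map and the other on $M$.
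\end{remark}

\section{Stochastic Equilibrium Tracking}\label{sec:track}

In this section, $\theta$ is deterministic and continuously differentiable, with $\limsup_{t\to\infty}|\dot\theta(t)|\le v<\infty$. Let $\delta=\ell v/c^2$ be the deterministic lag, and define
\[
\Gamma(N,\delta)=N+\delta^2+\min\Bigl\{\frac{\delta\sqrt N}{2},\,\frac N4\Bigr\}.
\]
Note that $\Gamma(N,0)=N$ and $\Gamma(0,\delta)=\delta^2$.

\begin{theorem}[Worst-case tracking of a stochastic curve]\label{thm:main}
Assume A1--A3. Let $\xi$ be admissible, and suppose that $\Ltwo{u_t-\theta(t)-\xi_t}\to0$ as $t\to\infty$.
\begin{enumerate}
\item Under A4, and in particular for additive noise,
\[
\limsup_{t\to\infty}\E|e_t|^2\le\Gamma(N_x+N_\xi,\delta)\le\tfrac65\,(N_x+N_\xi+\delta^2).
\]
\item Without A4,
\[
\limsup_{t\to\infty}\E|e_t|^2\le\Bigl(\sqrt{N_x}+\sqrt{\Gamma(N_\xi,\delta)}\Bigr)^2\le\tfrac{11}5\,(N_x+N_\xi+\delta^2).
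\]
\item If $\dot\theta$ is constant with norm $v$, then the linear filter \eqref{eq:lin} has $\lim_{t\to\infty}\E|e_t|^2=N_x+N_\xi+\delta^2$.
\end{enumerate}
In particular, for constant $\theta$, the maximum of $\limsup_{t\to\infty}\E|e_t|^2$ over all systems satisfying A1--A4, in all state dimensions, is exactly
\begin{equation}\label{eq:exact}
\frac{\sigma_x^2}{2c}+\frac{\ell^2}{2c}\int_0^\infty\e^{-cs}\,\E|\xi_s-\xi_0|^2\,ds .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Ornstein--Uhlenbeck Inputs}

\begin{corollary}[Mean-square tracking with an OU input]\label{cor:OU}
Assume A1--A3. Let $u_t=\theta(t)+\xi_t$, where $\xi$ solves \eqref{eq:OU} from any square-integrable initial value. Then items (i)--(iii) of Theorem~\ref{thm:main} hold with $N_\xi=\NOU$. For constant $\theta$, the exact worst case under A4 is $N_x+\NOU$.
\end{corollary}

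\begin{proof}
A stationary solution $\tilde\xi$ driven by the same Brownian motion satisfies $\xi_t-\tilde\xi_t=\e^{-\lambda t}(\xi_0-\tilde\xi_0)$. Apply Theorem~\ref{thm:main} with $\tilde\xi$.
\end{proof}

\begin{remark}[Comparisons]\label{rem:OU}
Theorem~10 of \cite{KBDB} assumes $\lambda=c$, $F\in C^2$, and bounded Lipschitz Hessians of the components of $\xs$. In our notation, its asymptotic bound is
\begin{equation}\label{eq:oldOU}
\frac{N_x}{\alpha}+\frac1{\alpha(1-\alpha)}\Bigl(\delta^2+2(2-\alpha)\NOU+\frac{h_{\mathsf{OU}}^2\sigma_\xi^4}{8c^2}\Bigr),\qquad0<\alpha<1,
\end{equation}
where $h_{\mathsf{OU}}=m^{-1}\sup_u|\sum_i\partial_i^2\xs(u)|$.
\begin{enumerate}
\item Our bound for general dispersion is at most
\[
\frac{N_x}\alpha+\frac{1}{1-\alpha}\Bigl(\delta^2+\frac54\NOU\Bigr).
\]
This is strictly below \eqref{eq:oldOU} for every $\alpha$, even if $h_{\mathsf{OU}}=0$.
\item For $\sigma_x=v=0$, the exact worst case is $\NOU$, whereas \eqref{eq:oldOU} is at least $(6+4\sqrt2)\NOU$.
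\item The gap can be arbitrarily large. For the scalar field $F(x,u)=-cx+(\ell/k)\sin ku$, one has $h_{\mathsf{OU}}=\ell k/c$. Thus \eqref{eq:oldOU} grows like $k^2$, while our bounds do not depend on $k$.
\end{enumerate}
\end{remark}

For OU inputs, the argument of Section~\ref{sec:NISS} extends to higher moments.

\begin{theorem}[Moments and tails with an OU input]\label{thm:mom}
In Corollary~\ref{cor:OU}, let $\theta$ and $\Sigma$ be constant, and let $(x_0,\xi_0)$ have moments of all orders. Put
\[
N=N_x+\NOU,\qquad\nu=\frac{\|\Sigma\|_{\mathsf{op}}^2}{2c}+\frac{\NOU}{m}.
\]
Then, for every integer $k\ge1$ and every $\rho>0$,
\begin{gather}
\limsup_{t\to\infty}\E|e_t|^{2k}\le\prod_{j=0}^{k-1}(N+2j\nu),\label{eq:mom}\\
\limsup_{t\to\infty}\mathbb P\bigl(|e_t|\ge\sqrt N+\sqrt{2\nu\rho}\,\bigr)\le\e^{-\rho}.\label{eq:tail}
\end{gather}
The linear filter attains equality in \eqref{eq:mom} for all $k$ simultaneously.
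\end{theorem}

\begin{proof}
See Appendix~\ref{app:mom}.
\end{proof}

\subsection{Jacobi Diffusion Inputs}

In \eqref{eq:JD}, the signal $\theta$ does not enter additively. A moving $\theta$ therefore needs a separate argument.

\begin{theorem}[Tracking with a JD input]\label{thm:JD}
Assume A1--A3, and let $u$ solve \eqref{eq:JD}.
\begin{enumerate}
\item Under A4,
\[
\limsup_{t\to\infty}\Ltwo{e_t}\le\Bigl(N_x+\limsup_{t\to\infty}\NJD(\theta(t))\Bigr)^{1/2}+\frac{2\ell}{c}\sqrt{|a|\,v\Bigl(\frac1c+\frac1\lambda\Bigr)} .
\]
For constant $\theta$, the exact worst-case asymptotic mean-square error under A4 is $N_x+\NJD(\theta)$, and the linear filter attains it.
\item Without A4,
\[
\limsup_{t\to\infty}\E|e_t|^2\le N_x+D\sqrt{N_x}+D^2,\qquad
D=\delta+\sqrt{2\bar N},\quad\bar N=\frac{\ell^2\sigma_u^2|a|^2}{8c^2(c+\lambda)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:JD}.
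\end{proof}

\begin{remark}[Comparisons]\label{rem:JD}
Theorem~12 of \cite{KBDB} assumes $\lambda=c$, $F\in C^2$, and the Feller condition. We need none of these. Put $G=\delta^2/2+2(4-3\alpha)\bar N$. The asymptotic bound there, for $\frac12\le\alpha<1$, is
\[
\frac{N_x}\alpha+\frac1{\alpha(1-\alpha)}\Bigl(G+\frac{h_{\mathsf{JD}}^2\sigma_u^4}{8c^2}\Bigr),
\qquad h_{\mathsf{JD}}=\sup_u\Bigl|\sum_iu_i(a_i-u_i)\partial_i^2\xs(u)\Bigr|.
\]
Young's inequality and then the Cauchy--Schwarz inequality give
\[
N_x+D\sqrt{N_x}+D^2\le\frac{N_x}\alpha+\frac{4-3\alpha}{4(1-\alpha)}D^2\le\frac{N_x}\alpha+\frac{9-6\alpha}{4(1-\alpha)}G .
\]
Since $\alpha(9-6\alpha)\le27/8<4$, item (ii) is strictly smaller for every such $\alpha$, even if $h_{\mathsf{JD}}=0$.
\end{remark}

\section{Equilibrium Tracking in Arbitrary Norms}\label{sec:norms}

We now drop the Euclidean structure and admissibility, and we set $\Sigma=0$. The upper bound below is a direct consequence of \eqref{eq:ISS}. We show that it cannot be improved.

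\begin{theorem}[Worst case over all norms]\label{thm:norms}
Let $(\xi_t)_{t\in\real}$ be stationary and square integrable, with c\`adl\`ag paths. Consider all systems $\dot x_t=F(x_t,\xi_t)$ satisfying the hypotheses of \eqref{eq:ISS}, in any dimension and any state norm. The supremum of $\limsup_{t\to\infty}\E\|x_t-\xs(\xi_t)\|^2$ over these systems equals
\[
K_\xi=\ell^2\,\E\Bigl[\Bigl(\int_0^\infty\e^{-cs}|\xi_{-s}-\xi_0|\,ds\Bigr)^2\Bigr].
\]
The supremum over $\ell_\infty$-norms alone is the same, and $K_\xi\le2N_\xi$.
\end{theorem}

\begin{proof}
For fixed $t$, compare $x$ pathwise with the constant solution $\xs(\xi_t)$ using \eqref{eq:ISS}. The initial term tends to zero in $L^2$, so stationarity gives the upper bound $K_\xi$. Jensen's inequality gives $K_\xi\le2N_\xi$.

For the lower bound we use the Kuratowski embedding. Let $(z_j)$ be dense in $\real^m$, and set $F_j(x,u)=-cx_j+\ell|u-z_j|$ for $j\le n$. This field has constants $c$ and $\ell$ in the $\ell_\infty$-norm. Its limiting mean-square error is $\ell^2\E\max_{j\le n}H(z_j)^2$, where
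\[
H(z)=\int_0^\infty\e^{-cs}\bigl(|\xi_{-s}-z|-|\xi_0-z|\bigr)ds .
\]
The function $H$ is continuous, and $|H(z)|\le H(\xi_0)$ by the triangle inequality. By monotone convergence, the error tends to $\ell^2\E H(\xi_0)^2=K_\xi$ as $n\to\infty$.
\end{proof}

\begin{remark}[Role of the hypotheses in \eqref{eq:exact}]\leavevmode
\begin{enumerate}
\item \emph{The norm.} By \eqref{eq:linvar} below, $N_\xi$ is obtained from $K_\xi$ by moving the norm outside the integral. For an OU process, the increments $\xi_{-s}-\xi_0$ almost surely do not lie on a single ray. Hence $K_\xi>N_\xi$, and some $\ell_\infty$-contracting system exceeds \eqref{eq:exact}, already for $m=1$.
\item \emph{The input.} Identify $\real^2$ with $\mathbb C$, and take $c=\ell=1$ and $\sigma_x=0$. Let $\xi_t=\e^{\mathrm i(\sqrt2\,t+\varphi)}$ with a uniform phase $\varphi$. This process is stationary and Markov but not reversible, and $N_\xi=2/3$. The field $F(x,u)=Ax+u$ with $A=-1+\mathrm i/\sqrt2$ satisfies A1 and A2. Its limiting squared error is
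\[
\Bigl|\frac1{\mathrm i\sqrt2-A}+\frac1A\Bigr|^2=\frac89>N_\xi .
\]
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:concl}

For weighted $\ell_2$ contraction, additive noise and admissible inputs, no nonlinear system has a larger asymptotic mean-square tracking error than the linear filter with the same constants. This gives exact worst-case values for stationary OU and JD inputs. For moving signals and general bounded dispersion, we obtained bounds that involve no derivatives of the equilibrium map and improve the asymptotic bounds of \cite{KBDB}. We have not determined the exact worst case in those two settings. Theorem~\ref{thm:main} locates it within the factors $6/5$ and $11/5$ when the signal enters additively. For a JD input whose parameter moves at positive speed, we claim only upper bounds.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We freeze the deterministic signal at the terminal time. This produces a family of scalar inequalities, which the next lemma resolves.

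\begin{lemma}\label{lem:asym}
Let $N\ge0$. Let $\beta:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, not identically zero, and of at most linear growth. Suppose that, for each $t\ge T$, a continuous function $Y_t\ge0$ satisfies \eqref{eq:scalar} on $[T,t]$ with $b(s)=c\beta(c(t-s))$. Suppose also that $Y_t(T)=O(1+t^2)$. Then
\[
\limsup_{t\to\infty}Y_t(t)\le N+D_\beta\sqrt N+D_\beta^2,\qquad D_\beta=\int_0^\infty\e^{-\tau}\beta(\tau)\,d\tau .
\]
If $\beta(\tau)=\delta\tau$, then the limit superior is at most $\Gamma(N,\delta)$.
\end{lemma}

\begin{proof}
Suppose that a positive $C^1$ function $W$ on $[0,\infty)$ satisfies
\begin{equation}\label{eq:super}
W-\tfrac12W'\ge N+\beta\sqrt W,\qquad\sqrt W\ge\beta .
\end{equation}
Then $s\mapsto W(c(t-s))$ satisfies the reverse of \eqref{eq:scalar}, and $b/\sqrt W\le c$. By \eqref{eq:comp},
\[
Y_t(t)\le W(0)+\e^{-c(t-T)}Y_t(T),
\]
so the limit superior is at most $W(0)$. We give two choices of $W$.

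First, let $I_j(\tau)=\int_0^\infty\e^{-jr}\beta(\tau+r)\,dr$ for $j=1,2$. Then $I_j'=jI_j-\beta$. Since $\beta$ is nondecreasing, $I_1\ge\beta$ and $I_1\ge2I_2>0$. For $W=N+I_1^2+2\sqrt N\,I_2$ we obtain
\[
W-\tfrac12W'=N+\beta(I_1+\sqrt N),\qquad\beta\le\sqrt W\le I_1+\sqrt N .
\]
Thus \eqref{eq:super} holds, and $W(0)\le N+D_\beta^2+D_\beta\sqrt N$. For $\beta=\delta\tau$, the value is $W(0)=N+\delta^2+\delta\sqrt N/2$.

Second, for $\beta=\delta\tau$, take
\[
W=\delta^2(1+\tau)^2+N\chi(\tau),\qquad\chi(\tau)=\frac{10(1+\tau)}{8+5\tau}.
\]
Then $\beta\le\sqrt W\le\delta(1+\tau)+N\chi/(2\delta(1+\tau))$. Hence
\[
W-\tfrac12W'-\beta\sqrt W\ge N\Bigl(\frac{(2+\tau)\chi}{2(1+\tau)}-\frac{\chi'}2\Bigr)
=N\Bigl(1+\frac{1+10\tau}{(8+5\tau)^2}\Bigr)\ge N .
\]
Here $W(0)=\delta^2+5N/4$. The smaller of the two values of $W(0)$ is $\Gamma(N,\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
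(i) Replace $x_0$ by $0$ and $u_t$ by $\theta(t)+\xi_t$. By Lemma~\ref{lem:basic}(iii) and the Lipschitz property of $\xs$, this changes $e_t$ by $o(1)$ in $L^2$.

Fix $v'>v$, and choose $T$ so that $|\dot\theta|\le v'$ on $[T,\infty)$. For $t\ge T$, set $Y_t(s)=\E|x_s-\xs(\theta(t)+\xi_s)|^2$. Then $Y_t(t)=\E|e_t|^2$. Also $Y_t(T)=O(1+t^2)$, because $\theta$ grows at most linearly. By \eqref{eq:core} with $\vartheta=\theta(t)$, Lemma~\ref{lem:asym} applies with $N=N_x+N_\xi$ and $\beta(\tau)=(\ell v'/c^2)\tau$. Letting $v'\downarrow v$ gives the first inequality.

If $\delta\ge\sqrt N/2$, then $N/4\le(N+\delta^2)/5$. Otherwise $\delta\sqrt N/2\le(N+\delta^2)/5$, because $(\sqrt N-2\delta)(2\sqrt N-\delta)\ge0$. Hence $\Gamma(N,\delta)\le\frac65(N+\delta^2)$.

(ii) The noise-free system satisfies A4. Apply (i) to it with $N_x=0$, and combine the result with Lemma~\ref{lem:basic}(ii) by the triangle inequality in $L^2$. The Cauchy--Schwarz inequality gives the factor $1+\frac65$.

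(iii) Make the same reduction as in (i). Variation of constants gives
\[
e_t=-\frac\ell c\,\e^{-ct}u_t+\ell\int_0^t\e^{-cs}(u_{t-s}-u_t)\,ds+\frac{\sigma_x}{\sqrt m}\int_0^t\e^{-c(t-s)}d\bs_s .
\]
The first term tends to zero in $L^2$. The last is centered and independent of the input, and its second moment tends to $N_x$. The middle term is the sum of a deterministic vector tending to $-\ell\dot\theta/c^2$ and a centered integral of increments of $\xi$. Stationarity gives
\[
2\E\langle\xi_{t-s}-\xi_t,\,\xi_{t-r}-\xi_t\rangle=\gamma(s)+\gamma(r)-\gamma(|s-r|).
\]
Each of $\gamma(s)$, $\gamma(r)$ and $\gamma(|s-r|)$ has integral $c^{-1}\int_0^\infty\e^{-cs}\gamma(s)\,ds$ against $\e^{-c(s+r)}\,ds\,dr$ on $[0,\infty)^2$. Therefore
\begin{equation}\label{eq:linvar}
\lim_{t\to\infty}\ell^2\,\E\Bigl|\int_0^t\e^{-cs}(\xi_{t-s}-\xi_t)\,ds\Bigr|^2=N_\xi .
\end{equation}
Adding the three contributions proves (iii). Formula \eqref{eq:exact} follows from (i) and (iii) with $v=0$.
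\end{proof}

\section{Proof of Theorem~\ref{thm:mom}}\label{app:mom}

\begin{proof}
Shift the input so that $\theta=0$. By \eqref{eq:ISS}, replacing $x_0$ by $0$ and $\xi$ by its stationary version changes $e_t$ by $o(1)$ in every $L^p$, $p<\infty$. We make this replacement to prove \eqref{eq:mom}. Both $x$ and $\xi$ are continuous in every such $L^p$. Put $\Phi(y)=|y|^{2k}$ and $\mu_k(t)=\E\Phi(e_t)$, with $\mu_0=1$. We have
\begin{equation}\label{eq:hess}
\nabla^2\Phi(y)=2k|y|^{2k-2}I+4k(k-1)|y|^{2k-4}yy^\top,
\end{equation}
where the second term is absent for $k=1$.

\emph{Step 1: dependence on the present input.}
Fix $t$, and set $\omega_s=\xi_s-\e^{-\lambda(t-s)}\xi_t$ for $s\le t$. This Gaussian process is uncorrelated with $(\xi_{t+h})_{h\ge0}$, and hence independent of it. Let $X(z)$ be the value at time $t$ of the pathwise solution with input $s\mapsto\omega_s+\e^{-\lambda(t-s)}z$. Then $x_t=X(\xi_t)$, and the random map $X$ is independent of $(\xi_{t+h})_{h\ge0}$. The vector $X(0)$ has moments of all orders. By \eqref{eq:ISS}, $X$ is Lipschitz with constant $L_1=\ell/(c+\lambda)$. Recall that $\xs$ is Lipschitz with constant $L_2=\ell/c$.

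\emph{Step 2: moving the equilibrium.}
Write $\Delta X=X(\xi_{t+h})-X(\xi_t)$ and $\Delta\xs=\xs(\xi_{t+h})-\xs(\xi_t)$, and let
\[
f(p,q)=\Phi(e_t+p\,\Delta X-q\,\Delta\xs).
\]
The pair $(\xi_t,\xi_{t+h})$ is exchangeable and independent of $X$. Thus $\E f(0,1)=\E f(1,0)$ and $\E f(0,0)=\E f(1,1)$. It follows that
\begin{align*}
J_h&:=\E\Phi\bigl(x_t-\xs(\xi_{t+h})\bigr)-\mu_k(t)
=\tfrac12\E\bigl[f(0,1)+f(1,0)-f(0,0)-f(1,1)\bigr]\\
&=\frac12\,\E\int_0^1\!\!\int_0^1\bigl\langle\Delta X,\,\nabla^2\Phi(e_t+p\,\Delta X-q\,\Delta\xs)\,\Delta\xs\bigr\rangle\,dp\,dq .
\end{align*}
To evaluate this expectation, represent $\xi_{t+h}$ as
\[
\e^{-\lambda h}\xi_t+\sigma_\xi\Bigl(\frac{1-\e^{-2\lambda h}}{2\lambda m}\Bigr)^{1/2}Z,
\]
with one standard Gaussian vector $Z$ independent of $(X,\xi_t)$. Then $(\xi_{t+h}-\xi_t)/\sqrt h\to\sigma_\xi Z/\sqrt m$. For $h\le1$, this quotient is bounded by a constant times $|\xi_t|+|Z|$.

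The vector $\xi_t$ has a density and is independent of $X$. By Rademacher's theorem, the Jacobians $\partial X$ and $\partial\xs$ exist at $\xi_t$ almost surely. Dominated convergence and \eqref{eq:hess} give
\begin{align*}
\lim_{h\downarrow0}\frac{J_h}h&=\frac{\sigma_\xi^2}{2m}\,\E\operatorname{trace}\bigl(\partial X^\top\,\nabla^2\Phi(e_t)\,\partial\xs\bigr)\\
&\le\frac{k\sigma_\xi^2L_1L_2}{m}\,(m+2k-2)\,\mu_{k-1}(t)
=2ck\,\NOU\Bigl(1+\frac{2(k-1)}m\Bigr)\mu_{k-1}(t).
\end{align*}

\emph{Step 3: moving the state.}
For $s\in[t,t+h]$, put $y_s=x_s-\xs(\xi_{t+h})$. By A1--A3 and \eqref{eq:hess}, the It\^o drift of $\Phi(y_s)$ is at most
\[
-2ck|y_s|^{2k}+2k\ell|y_s|^{2k-1}|\xi_s-\xi_{t+h}|+k\bigl(\sigma_x^2+2(k-1)\|\Sigma\|_{\mathsf{op}}^2\bigr)|y_s|^{2k-2}.
\]
As $h\downarrow0$, we have $y_s\to e_t$ and $\xi_s-\xi_{t+h}\to0$ in every $L^p$, uniformly in $s$. Together with Step~2, this bounds the upper right Dini derivative:
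\[
D^+\mu_k\le-2ck\bigl(\mu_k-(N+2(k-1)\nu)\,\mu_{k-1}\bigr).
\]
The functions $\mu_k$ are continuous. Hence $\limsup\mu_k\le(N+2(k-1)\nu)\limsup\mu_{k-1}$, and induction proves \eqref{eq:mom}.

For the linear filter, $e_t$ is a centered isotropic Gaussian vector with $\E|e_t|^2\to N$, and $\nu=N/m$. Its moment of order $2k$ tends to $\nu^k\,m(m+2)\cdots(m+2k-2)$. This is the right side of \eqref{eq:mom}.

\emph{Step 4: the tail.}
Return to the original initial data. Choose times realizing the limit superior in \eqref{eq:tail}. Along a subsequence, $|e_t|^2$ converges in law to a random variable $R$, whose moments obey the bounds in \eqref{eq:mom}. Summing the exponential series gives
\[
\E\,\e^{sR}\le(1-2\nu s)^{-N/(2\nu)},\qquad0<s<\frac1{2\nu}.
\]
Thus $\log\E\,\e^{s(R-N)}\le N\nu s^2/(1-2\nu s)$. The Chernoff bound for this estimate \cite[Section~2.4]{BLM} is
\[
\mathbb P\bigl(R\ge N+2\sqrt{N\nu\rho}+2\nu\rho\bigr)\le\e^{-\rho}.
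\]
The threshold is at most $(\sqrt N+\sqrt{2\nu\rho})^2$. The portmanteau theorem for closed sets now gives \eqref{eq:tail}.
\end{proof}

\section{Proof of Theorem~\ref{thm:JD}}\label{app:JD}

\begin{proof}
Fix $v'>v$. In both parts we let $v'\downarrow v$ at the end.

(i) Choose $T$ so that $|\dot\theta|\le v'$ on $[T,\infty)$, and fix $t\ge T$. Let $\tilde u$ be a stationary solution of \eqref{eq:JD} with the constant parameter $\theta(t)$, driven by the same Brownian motions as $u$. The local time of $u^i-\tilde u^i$ at $0$ vanishes. Tanaka's formula therefore gives, for $T\le s\le t$,
\[
\E|u^i_s-\tilde u^i_s|\le a_i\e^{-\lambda(s-T)}+\lambda\int_T^s\e^{-\lambda(s-r)}|\theta_i(r)-\theta_i(t)|\,dr .
\]
Since $|u^i_s-\tilde u^i_s|\le a_i$, multiplying by $a_i$ and summing yields
\begin{equation}\label{eq:JDcouple}
\E|u_s-\tilde u_s|^2\le|a|^2\e^{-\lambda(s-T)}+|a|\,v'\,(t-s+1/\lambda).
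\end{equation}
This also holds trivially for $s<T$.

Let $\tilde x$ solve \eqref{eq:SDE} from $0$ with input $\tilde u$ and the same $\bs$. Then
\[
\Ltwo{e_t}\le\Ltwo{\tilde x_t-\xs(\tilde u_t)}+\Ltwo{x_t-\tilde x_t}+\frac\ell c\Ltwo{u_t-\tilde u_t}.
\]
Apply \eqref{eq:finite} to the admissible process $\tilde u$, with zero deterministic signal and $\vartheta=0$. The square of the first term is at most $N_x+\NJD(\theta(t))+C\e^{-2ct}$, where $C$ is the maximum of $|\xs|^2$ on $\prod_i[0,a_i]$. By Lemma~\ref{lem:basic}(iii), estimate \eqref{eq:JDcouple} and Jensen's inequality, each of the other two terms is at most
\[
\frac\ell c\sqrt{|a|\,v'(1/c+1/\lambda)}+o(1).
\]
This proves the bound. For constant $\theta$, the same coupling gives $\Ltwo{u_s-\tilde u_s}\to0$, so Theorem~\ref{thm:main} yields the exact value.

(ii) Write $u_t=\bar u_t+w_t$, where $\dot{\bar u}=\lambda(\theta-\bar u)$ and $\bar u_0=u_0$. Then $w_t=\int_0^t\e^{-\lambda(t-r)}dS_r$, where $S$ is the martingale part of \eqref{eq:JD}. We have
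\[
\theta(t)-\bar u_t=\e^{-\lambda t}(\theta(0)-u_0)+\int_0^t\e^{-\lambda(t-r)}\dot\theta(r)\,dr .
\]
Since $u_0$ is bounded, there is a deterministic time $T$ after which $|\dot{\bar u}|\le v'$.

The total quadratic variation of $S$ grows at rate at most $\bar\sigma^2=\sigma_u^2|a|^2/4$. For $s\le t$ and $q=\e^{-\lambda(t-s)}$, orthogonality of martingale increments gives
\[
\E|w_t-w_s|^2\le\frac{\bar\sigma^2}{2\lambda}\bigl((1-q)^2+1-q^2\bigr)=\bar\gamma(t-s),
\qquad\bar\gamma(r):=\frac{\bar\sigma^2}\lambda(1-\e^{-\lambda r}).
\]
Hence $\Ltwo{u_t-u_s}\le v'(t-s)+\sqrt{\bar\gamma(t-s)}$ for $T\le s\le t$.

By Lemma~\ref{lem:basic}(i) with $\eta=u_t$, the functions $Y_t(s)=\E|x_s-\xs(u_t)|^2$ satisfy the hypotheses of Lemma~\ref{lem:asym} with $N=N_x$ and
\[
\beta(\tau)=\frac{\ell v'}{c^2}\tau+\frac\ell c\sqrt{\bar\gamma(\tau/c)} .
\]
Jensen's inequality gives
\[
D_\beta\le\frac{\ell v'}{c^2}+\frac\ell c\Bigl(\frac{\bar\sigma^2}{c+\lambda}\Bigr)^{1/2}=\frac{\ell v'}{c^2}+\sqrt{2\bar N},
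\]
and Lemma~\ref{lem:asym} completes the proof.
\end{proof}

\end{document}
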